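# Bounds of Optimal Worst-Case Order on a Singularly Perturbed Linear-Quadratic Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the value $V(\epsilon)$ of an unconstrained, singularly perturbed, linear-quadratic problem whose fast subsystem is uniformly stabilisable and detectable. Howe and Parpas enclosed $V(\epsilon)$ in an interval of length $O(\epsilon^{N+1})$, using an expansion of order $N$ and two integrations of the state or adjoint equation. For coefficients of Hölder regularity $r>0$, we show that a Riccati expansion of order $\lceil r\rceil-1$ and $s$ integrations give an interval of length at most $Cq^{s+1}$, where $q=C_0\epsilon^r/(1+C_0\epsilon^r)$. The constants are independent of $s$, of $\epsilon\in(0,1]$ and of the dimensions. For smooth data, order $N$ and two integrations therefore give $O(\epsilon^{3N+3})$. For fixed $s$ and small $\epsilon$, we also prove that the exponent $r(s+1)$ is optimal in the worst case over all dimensions. This holds among deterministic methods that sample the system matrix $O(1/\epsilon)$ times and perform $s$ integrations with bounded gains and any positive tolerance.

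## I. Introduction

In a singularly perturbed optimal control (SPOC) problem, a small parameter $\epsilon$ multiplies the derivatives of some of the states. The optimality conditions then form a stiff boundary value problem, often of large dimension, and one prefers to work with separate slow and fast subproblems. For linear-quadratic problems without control constraints, O'Malley and Kung [10], [11] derived from such subproblems an expansion of any order $N$.

Howe and Parpas [6] turned this expansion into guaranteed bounds on the optimal value $V(\epsilon)$. They integrate the state equation once with the truncated control, and then integrate the dual equation once. The resulting bounds are valid for every $\epsilon$ and satisfy
$$\chi_u-\chi_l=O(\epsilon^{N+1}),\qquad \epsilon\to0. \tag{1}$$
They assume smooth coefficients, stable fast dynamics and positive definite weights. Their paper [7] treats box constraints to first order.

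The exponent in (1) is not the strongest benchmark. The direct scheme of Belokopytov and Dmitriev [1] gives controls with excess cost $O(\epsilon^{2N+2})$; see [8] for a survey of later work. Remark 2 shows that the same doubling applies to both bounds of [6]. In these results, however, each further order needs further derivatives of the coefficients, and raising $N$ need not help at a given $\epsilon$. For constant coefficients and small $\epsilon$, convergent recursions for the Riccati matrix are also known [5].

In this paper we determine the order attainable with a given regularity and a given number of integrations. Suppose that the coefficients have Hölder regularity $r$ and that the fast subsystem is uniformly stabilisable and detectable. With $s$ integrations we obtain
$$\chi^s_u-\chi^s_l\le C\left(\frac{C_0\epsilon^r}{1+C_0\epsilon^r}\right)^{s+1},\qquad 0<\epsilon\le1,\quad s\ge0. \tag{2}$$
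The constants do not depend on the dimensions, and the state and terminal weights may be singular.

Taking $r=N+1$ and $s=2$ gives the exponent $3N+3$, with the same order of expansion and the same number of integrations as in (1). The quantity we expand is the Riccati matrix, whereas [6] expands a single trajectory. Increasing $s$ gives every order in $\epsilon$, even for coefficients that are merely Hölder continuous, and closes the gap at each fixed $\epsilon$.

Our second result is a matching lower bound. Fix $s$, and consider any deterministic method that samples the system matrix $O(1/\epsilon)$ times and performs $s$ integrations with bounded gains and a positive tolerance. For small $\epsilon$, it leaves a gap of at least $(c\epsilon^r)^{s+1}$ on some problem of sufficiently large dimension.

The proof of (2) combines two classical tools. One is the boundary layer expansion [14] of the Riccati equation [15], which we carry out for Hölder data with dimension-free constants. The other is the estimation of a quadratic form in an inverse operator from moments [4].

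The lower bound borrows bump functions from information-based complexity [13], resisting oracles and hidden chains from optimisation [9], [2], and the idea of pointer chasing [12]. Lower bounds for matrix-vector products, such as those in [3], do not apply directly, because one integration applies the system matrix to a continuum of vectors. We use causality instead. A chain of small couplings is placed in reverse time order, so that an integration in either direction uncovers only one link.

Section II formulates the problem and Section III states the theorems. Section IV constructs the approximate Riccati solution. Section V proves the main theorems, using a pair of problems built in Section VI. Section VII gives two examples.

## II. Formulation of the primal and dual problems

Let $0<\epsilon\le1$ and $E=\operatorname{diag}(I_m,\epsilon I_n)$. Write the state as $z=(x,y)\in\mathbb R^m\times\mathbb R^n$, and partition matrices accordingly. The primal problem is
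$$\text{minimise } J_{\mathbf P}\text{ over }u\in L^2([0,1];\mathbb R^k),\quad\text{subject to } E\dot z=Az+bu,\quad z(0)=z_0, \tag{P}$$
where
$$J_{\mathbf P}=\frac12\int_0^1(z^TQz+u^TRu)\,dt+\frac12z(1)^T\pi z(1).$$
Its value is $V=V(\epsilon)$. Since $V$ is quadratic in $z_0$, we normalise $z_0^TEz_0=1$. For other initial states, all bounds are multiplied by $z_0^TEz_0$.

Matrices carry the operator norm, and vector functions carry the $L^2$ norm. We write $|u|_R^2=u^TRu$ and $S=bR^{-1}b^T$. Let $r=N+\beta$, where $N\ge0$ is an integer and $0<\beta\le1$. For a matrix function $f$, let $\|f\|_r$ be the largest of the numbers $\sup_t\|f^{(j)}(t)\|$, $0\le j\le N$, and the $\beta$-Hölder constant of $f^{(N)}$.

We fix $L\ge2$ and make the following assumptions.

**(a)** $\|A\|_r,\|b\|_r,\|Q\|_r,\|R\|_r\le L$.

**(b)** The weights are symmetric, with $Q\succeq0$, $R\succeq L^{-1}I$ and
$$\pi=\begin{bmatrix}\pi_{11}&\epsilon\pi_{12}\\ \epsilon\pi_{12}^T&\epsilon\pi_{22}\end{bmatrix}\succeq0,\qquad\|\pi_{ij}\|\le L.$$

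**(c)** (Stabilisability.) For each $t$ there are matrices $F_2$ and $Z$ with $\|F_2\|\le L$, $L^{-1}I\preceq Z\preceq LI$ and
$$(A_{22}+b_2F_2)^TZ+Z(A_{22}+b_2F_2)\preceq-I.$$

**(d)** (Detectability.) For each $t$ there is a matrix $Y$ with $L^{-1}I\preceq Y\preceq LI$ and
$$A_{22}^TY+YA_{22}\preceq LQ_{22}-I.$$

Subject to these conditions, the data may depend on $\epsilon$ in any way. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $r$ and $L$.

*Remark 1.* Suppose that $A_{22}$ is Hurwitz and continuous on a compact set of pairs $(t,\epsilon)$. Then (c) and (d) hold for large $L$, with $F_2=0$ and with $Y=Z$ solving $A_{22}^TY+YA_{22}=-I$. Thus the setting of [6], with its smoothness understood uniformly in $\epsilon$, is covered for every $r$.

When $Q$ and $\pi$ are positive definite, the dual problem of [6] is
$$\text{maximise } J_{\mathbf D},\quad\text{subject to } E\dot\gamma=-A^T\gamma+\rho, \tag{D}$$
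where
$$J_{\mathbf D}=-\frac12\int_0^1(\rho^TQ^{-1}\rho+\gamma^TS\gamma)\,dt-\gamma(0)^TEz_0-\frac12|E\gamma(1)|^2_{\pi^{-1}}.$$
For feasible pairs $(z,u)$ and $(\gamma,\rho)$, we have $\frac d{dt}\gamma^TEz=\rho^Tz+\gamma^Tbu$. Integration gives
$$J_{\mathbf P}-J_{\mathbf D}=\frac12\int_0^1\left(|Qz-\rho|^2_{Q^{-1}}+|Ru-b^T\gamma|^2_{R^{-1}}\right)dt+\frac12|\pi z(1)+E\gamma(1)|^2_{\pi^{-1}}. \tag{3}$$
In particular, $J_{\mathbf D}\le V$.

*Remark 2.* For the pairs used in [6], the first and last squares in (3) vanish. Their $u$ and $\gamma$ are shown there to be within $O(\epsilon^{N+1})$ of the optimal ones, for which $Ru=b^T\gamma$. Hence their gap is in fact $O(\epsilon^{2N+2})$.

## III. Main results

We state three theorems. The first provides an approximate Riccati solution, the second gives the bounds, and the third shows that their order is optimal.

For symmetric $P_1$ and $P_3$, put
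$$X=\begin{bmatrix}P_1&\epsilon P_2^T\\P_2&P_3\end{bmatrix},\qquad \mathcal F(X)=A^TX+X^TA-X^TSX+Q. \tag{4}$$
Then $EX$ is symmetric. The residual of the Riccati equation is $\mathcal R=E\dot X+\mathcal F(X)$.

**Theorem 3.1.** *Assume (a)–(d). There is $\epsilon_0=\epsilon_0(r,L)>0$ such that, for $\epsilon\le\epsilon_0$, a slow–fast expansion of order $N$ gives a smooth $X$ of the form (4) with*
$$EX(1)=\pi,\qquad\|X(t)\|\le C,\qquad\|\mathcal R(t)\|\le C\epsilon^r\quad(0\le t\le1).$$
*It uses the coefficients only at $\lceil1/\epsilon\rceil+1$ points.*

By an *integration* we mean the solution of one vector problem
$$E\dot z=(A+\Gamma)z+f,\quad z(0)=z_*,\qquad\text{or}\qquad -E\dot p=(A+\Gamma)^Tp+f,\quad p(1)=z_*, \tag{5}$$
for a chosen bounded measurable matrix $\Gamma$, forcing $f\in L^2$ and vector $z_*$. We call these *forward* and *backward* integrations. The bounds of [6] use one of each.

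**Theorem 3.2.** *Assume (a)–(d). There are constants $C_0$ and $C$, depending only on $r$ and $L$, such that the following hold for every $\epsilon\in(0,1]$, with $q=C_0\epsilon^r/(1+C_0\epsilon^r)$. Apart from the integrations counted, only Theorem 3.1, algebraic operations and quadratures are used.*

*(a) For odd $s$, a feasible pair of (P) with $0\le J_{\mathbf P}-V\le Cq^{s+1}$ is obtained from $s$ integrations.*

*(b) If also $Q\succeq L^{-1}I$ and $\pi\succ0$, one further integration gives a feasible pair of (D) with $0\le V-J_{\mathbf D}\le Cq^{s+1}$.*

*(c) For every integer $s\ge0$, the numbers $\chi_l^s$ and $\chi_u^s$ in (16) are obtained from $s$ integrations and satisfy*
$$\chi_l^s\le V\le\chi_u^s,\qquad\chi_u^s-\chi_l^s\le Cq^{s+1}.$$

To state the optimality result, fix an integer $B\ge1$ and a tolerance $\tau>0$. An *$s$-method* is a deterministic procedure that is given $\epsilon$, the dimensions, and $b,Q,R,\pi,z_0$. It learns about $A$ through two kinds of request:

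1. at most $B/\epsilon$ exact samples $A(t)$;
2. at most $s$ integrations (5) with $\sup_t\|\Gamma(t)\|\le B$, each returning the whole trajectory with uniform error at most $\tau(\|f\|+|z_*|)$.

Requests may come in any order and may depend on earlier answers. All other computation is free. The method must return an interval containing $V$, for every problem satisfying (a)–(d) and all permitted errors.

Let $\operatorname{gap}_s(\epsilon,\tau)$ be the infimum, over $s$-methods, of the worst-case length of this interval. The worst case is taken over problems of all dimensions.

**Theorem 3.3.** *(a) There is $c=c(r,B)>0$ such that, for every $s\ge0$, all $\epsilon\le\epsilon_s(r,B)$ and all $\tau>0$,*
$$\operatorname{gap}_s(\epsilon,\tau)\ge(c\epsilon^r)^{s+1}.$$
*Here $\epsilon_s(r,B)>0$. The bound holds already for problems with smooth coefficients, $m=1$, $Q=I$, $R=I$, $\pi=E$ and $A_{22}+A_{22}^T\preceq-I$.*

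*(b) If $B$ is large enough in terms of $r$ and $L$, then*
$$\operatorname{gap}_s(\epsilon,\tau)\le(C\epsilon^r)^{s+1}$$
*for all $s\ge0$, all $\epsilon\in(0,1]$, and all $\tau$ small enough in terms of $r,L,s,\epsilon$.*

The problems used in part (a) depend on $\epsilon$, and their dimension grows as $\tau$ decreases. The theorem makes no optimality claim for a fixed dimension.

## IV. Construction of an approximate solution to the Riccati equation

This section proves Theorem 3.1. The formal scheme is the classical one [14], [15]. We give the estimates because the regularity and the independence of dimension both matter.

We will use the identity
$$z^TQz+u^TRu+2(Xz)^T(Az+bu)=z^T\mathcal F(X)z+|u+R^{-1}b^TXz|_R^2. \tag{6}$$

### A. Smoothing

Take the uniform grid with $\lceil1/\epsilon\rceil$ intervals. At each node, interpolate a coefficient $f$ by a polynomial of degree $N$ on $N+1$ consecutive nodes that include it. Glue these polynomials with a smooth partition of unity scaled to the grid, and call the result $\tilde f$.

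This operation is local and reproduces polynomials of degree $N$. If $T$ is the Taylor polynomial of $f$ of degree $N$ at $t$, then $f-T$ is $O(\epsilon^r)$ at the nearby nodes. Therefore
$$\|(\tilde f-T)^{(j)}(t)\|\le C\epsilon^{r-j},\qquad0\le j\le N+1. \tag{7}$$

Apply this to $A,b,Q,R$, and add $C\epsilon^rI$ to $\tilde Q$ to make it positive semi-definite. For small $\epsilon$, the new coefficients satisfy $R\succeq(2L)^{-1}I$, and they satisfy (c) and (d) with $-\frac12I$ in place of $-I$. For bounded $X$, the replacement changes $\mathcal R$ by $O(\epsilon^r)$. We therefore use the new coefficients for the rest of this section and drop the tildes.

For $0\le i\le N$, say that a smooth function is in $\mathcal C_i$ if its derivatives of orders $0,\dots,N-i$ are $O(1)$ and its derivative of order $N+1-i$ is $O(\epsilon^{\beta-1})$. By (7), the coefficients are in $\mathcal C_0$. For $i<N$, both a function in $\mathcal C_i$ and its derivative lie in $\mathcal C_{i+1}$.

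In each term of Leibniz's rule, at most one factor carries the highest derivative. Hence $\mathcal C_i$ is closed under sums, products and inverses that are bounded. It also contains the bounded solutions of polynomial differential equations with coefficients in $\mathcal C_i$.

### B. The fast equations

Put $\xi=P_1$ and $\eta=(P_2,P_3)$. The blocks of $\mathcal R$ are
$$\dot\xi+f(t,\xi,\eta),\qquad\epsilon\dot\eta+g(t,\xi,\eta,\epsilon),$$
where $f=\mathcal F_{11}$ and $g=(\mathcal F_{21},\mathcal F_{22})$ are polynomial in $(\xi,\eta,\epsilon)$. We expand only in the $\epsilon$ that appears explicitly, and treat the coefficients as given functions. At $\epsilon=0$,
$$\begin{aligned}\mathcal F_{21}&=A_{22}^TP_2+A_{12}^TP_1+Q_{21}+P_3\Theta,\\ \mathcal F_{22}&=A_{22}^TP_3+P_3A_{22}-P_3S_{22}P_3+Q_{22},\end{aligned}$$
where $\Theta=A_{21}-S_{21}P_1-S_{22}P_2$. With the notation $A_\Pi=A_{22}-S_{22}\Pi$, the linearisation is
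$$g_\eta(U_2,U_3)=\left(A_{P_3}^TU_2+U_3\Theta,\ A_{P_3}^TU_3+U_3A_{P_3}\right). \tag{8}$$

**Lemma 4.1.** *Freeze $t$, and let $\Pi(\sigma)$ solve $\Pi'=\mathcal F_{22}(\Pi)$ with $0\preceq\Pi(0)\preceq CI$. Then $0\preceq\Pi(\sigma)\preceq CI$ for all $\sigma\ge0$. Moreover, solutions of $\zeta'=A_\Pi^T\zeta$ satisfy*
$$|\zeta(\sigma)|\le Ce^{-c(\sigma-\sigma_0)}|\zeta(\sigma_0)|,\qquad\sigma\ge\sigma_0\ge0.$$

*Proof.* The matrix $\Pi(\sigma)$ represents the optimal cost of the frozen fast problem with horizon $\sigma$ and terminal weight $\Pi(0)$. The feedback $F_2$ of (c) bounds this cost uniformly in $\sigma$.

Along $y'=-A_\Pi y$, the Riccati equation and (d) give
$$(y^T\Pi y)'=y^T(Q_{22}+\Pi S_{22}\Pi)y,\qquad (y^TYy)'\ge\tfrac14|y|^2-Cy^T(Q_{22}+\Pi S_{22}\Pi)y.$$
So $y^T(Y+C\Pi)y$ is comparable to $|y|^2$ and has derivative at least $|y|^2/4$. It follows that $|y(\sigma_0)|\le Ce^{-c(\sigma-\sigma_0)}|y(\sigma)|$. Since $\zeta^Ty$ is constant and $y(\sigma)$ is arbitrary, the claim follows. ∎

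The solution with $\Pi(0)=0$ is nondecreasing, so it tends to a bounded equilibrium $\bar\Pi(t)$. Lemma 4.1, applied to this equilibrium, gives $\|e^{\sigma A_{\bar\Pi}}\|\le Ce^{-c\sigma}$. Thus $A_{\bar\Pi}$ and its Lyapunov operator have bounded inverses.

The stabilising solution of an algebraic Riccati equation is unique, so $\bar\Pi$ is smooth by the implicit function theorem. Differentiating $\mathcal F_{22}(\bar\Pi)=0$ repeatedly and inverting the Lyapunov operator shows that $\bar\Pi\in\mathcal C_0$.

### C. The slow equation

At $\epsilon=0$, take $P_3=\bar\Pi$ and solve $\mathcal F_{21}=0$ for $P_2$. This gives a root $\eta=\bar\eta(t,\xi)$ of $g$, affine in $\xi$, with coefficients in $\mathcal C_0$.

**Lemma 4.2.** *The solution of $-\dot\xi_0=f(t,\xi_0,\bar\eta(t,\xi_0))$, $\xi_0(1)=\pi_{11}$, exists on $[0,1]$ and lies in $\mathcal C_0$.*

*Proof.* If $A_{21}x+A_{22}y+b_2u=0$, then (6) at $\epsilon=0$ becomes
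$$z^TQz+u^TRu+2x^T\xi_0(A_{11}x+A_{12}y+b_1u)=x^Tfx+|u+R^{-1}b^TXz|_R^2.$$

First take $u=-R^{-1}b^TXz$. The constraint then determines $y$ linearly from $x$, since the coefficient of $y$ in it is $A_{\bar\Pi}$. Hence $f\succeq\xi_0A_1+A_1^T\xi_0$ for some continuous matrix $A_1$.

Next take $y=-A_{\bar\Pi}^{-1}A_{21}x$ and $u=-R^{-1}b_2^T\bar\Pi y$. This gives $f\preceq CI+\xi_0A_2+A_2^T\xi_0$ with $\|A_2\|\le C$.

By variation of constants, $0\preceq\xi_0\preceq CI$ on the interval of existence. So $\xi_0$ exists on $[0,1]$, and it lies in $\mathcal C_0$ because it is bounded. ∎

Set $\eta_0=\bar\eta(t,\xi_0)$. Along $(\xi_0,\eta_0)$, the triangular operator (8) has an inverse in $\mathcal C_0$.

### D. The terminal layer and higher order terms

With $\sigma=(1-t)/\epsilon$, we seek
$$\xi=\sum_{j=0}^N\epsilon^j\left(\xi_j(t)+\epsilon\hat\xi_j(\sigma)\right),\qquad\eta=\sum_{j=0}^N\epsilon^j\left(\eta_j(t)+\hat\eta_j(\sigma)\right). \tag{9}$$
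The terms with hats are the layer terms, and the others are the outer terms.

Let $\eta_0(1)+\hat\eta_0$ solve $\eta'=g(1,\pi_{11},\eta,0)$ from the initial value $(\pi_{12}^T,\pi_{22})$. Its second component $\Pi$ is covered by Lemma 4.1. The components of $\hat\eta_0=(D_2,D_3)$ satisfy
$$D_3'=A_\Pi^TD_3+D_3A_{\bar\Pi},\qquad D_2'=A_\Pi^TD_2+D_3\Theta,$$
where $\Theta$ is evaluated at $(\pi_{11},\eta_0(1))$. Hence $\|\hat\eta_0\|\le Ce^{-c\sigma}$. Denote the operator (8) along this solution by $\hat g_\eta(\sigma)$. By Lemma 4.1 and the triangular form, it generates an exponentially stable evolution.

For $1\le j\le N$, matching the power $\epsilon^j$ in the outer part gives
$$-\dot\xi_j=f_\xi\xi_j+f_\eta\eta_j+f_j,\qquad-\dot\eta_{j-1}=g_\xi\xi_j+g_\eta\eta_j+g_j. \tag{10}$$
Here $f_j$ and $g_j$ are polynomials in the coefficients and the outer terms of lower index.

For the layer, consider the value of $(f,g)$ at (9) minus its value at the outer part of (9). Every monomial of this difference contains a layer term. Replace the coefficients by their Taylor polynomials of degree $N$ at $t=1$. Replace $\xi_i$ and $\eta_i$ by their Taylor polynomials of degree $N-i$. Putting $t=1-\epsilon\sigma$ and matching powers gives
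$$\hat\eta_j'=\hat g_\eta\hat\eta_j+\hat g_j\quad(j\ge1),\qquad\hat\xi_j'=\hat f_j\quad(j\ge0). \tag{11}$$

The functions $\hat f_j$ and $\hat g_j$ are polynomials in $\sigma$ and the layer terms of index less than $j$, except that $\hat f_j$ may also contain $\hat\eta_j$. Their coefficients involve only the data and the outer terms of index at most $j$. Every monomial still contains a layer term.

Put $\hat\xi_0=-\int_\sigma^\infty\hat f_0$. For $j=1,\dots,N$, proceed as follows.

1. Eliminate $\eta_j$ from (10), and solve the linear equation for $\xi_j$ with $\xi_j(1)=-\hat\xi_{j-1}(0)$. Since $\dot\eta_{j-1}\in\mathcal C_j$, Gronwall's inequality and the closure properties give $\xi_j,\eta_j\in\mathcal C_j$.
2. Solve (11) for $\hat\eta_j$ with $\hat\eta_j(0)=-\eta_j(1)$, and put $\hat\xi_j=-\int_\sigma^\infty\hat f_j$. The forcing terms decay exponentially by induction, so both functions are $O(e^{-c\sigma})$.

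It remains to estimate the residual. That of the outer part is $(0,\epsilon^{N+1}\dot\eta_N)+O(\epsilon^{N+1})$, which is $O(\epsilon^r)$.

Each Taylor replacement changes a coefficient, or a term $\epsilon^i\xi_i$ or $\epsilon^i\eta_i$, by at most $C\epsilon^r(1+\sigma)^{N+1}$. The unmatched powers in the layer are of order at least $\epsilon^{N+1}$. The layer therefore contributes at most $C\epsilon^r(1+\sigma)^Ce^{-c\sigma}$, which is $O(\epsilon^r)$.

Finally, subtract the constant $\epsilon^{N+1}\hat\xi_N(0)$ from $\xi$. This makes the terminal condition exact and changes the residual by $O(\epsilon^{N+1})$. All steps preserve the symmetry of $P_1$ and $P_3$. All estimates use only operator norms, so the dimensions do not enter. This proves Theorem 3.1. ∎

## V. Proofs of main theorems

We return to the original coefficients. The following lemma replaces positive definiteness of $Q$.

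**Lemma 5.1.** *There is $\Lambda=\Lambda(r,L)$ such that every solution of $E\dot z=Az+bu$ with $z(0)=\alpha z_0$, $\alpha\in\mathbb R$, satisfies $\|z\|^2\le\Lambda(\alpha^2+2J_{\mathbf P})$.*

*Proof.* Interpolate the matrices $Y$ of (d) linearly on a grid whose mesh depends only on $r$ and $L$. If the mesh is fine enough, (a) shows that $Y(t)$ satisfies (d) with $-\frac12I$ in place of $-I$. Also $\|\dot Y\|\le C$.

Put $\mathcal E=|x|^2+\epsilon y^TYy$. Using $y^TQ_{22}y\le2z^TQz+2L|x|^2$ and Young's inequality, we get
$$\dot{\mathcal E}+\tfrac14|y|^2\le C(\mathcal E+z^TQz+u^TRu).$$
Since $\mathcal E(0)\le L\alpha^2$, Gronwall's inequality bounds $\sup\mathcal E$. Integration then bounds $\|y\|^2$. ∎

### A. Proof of Theorem 3.2

*1) A well-conditioned quadratic form.* Take a gain $F(t)$ and a number $W>0$. For $w=(\alpha,v)\in\mathbb R\times L^2$, let
$$E\dot z=(A+bF)z+bv,\qquad z(0)=\alpha z_0,\qquad u=Fz+v. \tag{12}$$
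Define
$$\Phi(w)=\alpha^2+2J_{\mathbf P},\qquad\langle w,w\rangle=W\alpha^2+\int_0^1|v|_R^2\,dt.$$
Write $\Phi(w)=\langle w,Hw\rangle$ with $H$ self-adjoint. We choose $F$ and $W$ so that the spectrum of $H$ lies in a known interval $[\lambda_-,\lambda_+]$.

For small $\epsilon$, take $X$ from Theorem 3.1 and put
$$F=-R^{-1}b^TX,\qquad W=1+z_0^TEX(0)z_0.$$
Integrating $\frac d{dt}z^TEXz$ and using (6) gives
$$\Phi(w)=W\alpha^2+\int_0^1|v|_R^2\,dt+\int_0^1z^T\mathcal Rz\,dt. \tag{13}$$
By Theorem 3.1 and Lemma 5.1, the last integral has modulus at most $\kappa\Phi(w)$, where $\kappa=C\Lambda\epsilon^r$.

Choose $\epsilon_1\le\epsilon_0$ so that $\kappa\le\frac12$ for $\epsilon\le\epsilon_1$. In this range, taking $w=(1,0)$ shows that $W\ge\frac12$. By (13), we may take $\lambda_\pm=(1\mp\kappa)^{-1}$.

For $\epsilon_1<\epsilon\le1$, put $F=0$ and $W=1$. Then we may take $\lambda_-=1$, and Gronwall's inequality provides $\lambda_+=C>1$.

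In both ranges, $\|F\|$, $W$ and $\lambda_+$ are at most $C$, and so is $1+2V\le\lambda_+W$. For a suitable $C_0$ we also have
$$\kappa:=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\le q\le\frac{C_0}{1+C_0}.$$
In the first range this agrees with the earlier definition of $\kappa$.

*2) Counting integrations.* One forward integration (12) gives $\Phi(w)$. Now solve
$$-E\dot p=(A+bF)^Tp+Qz+F^TRu,\qquad Ep(1)=\pi z(1). \tag{14}$$
Let $\tilde z$ be the trajectory of $\tilde w=(\tilde\alpha,\tilde v)$. Integrating $\frac d{dt}p^TE\tilde z$ gives
$$\langle Hw,\tilde w\rangle=\tilde\alpha\left(\alpha+z_0^TEp(0)\right)+\int_0^1(Ru+b^Tp)^T\tilde v\,dt.$$
Hence two integrations give
$$Hw=\left(W^{-1}\left(\alpha+z_0^TEp(0)\right),\ u+R^{-1}b^Tp\right).$$

Let $w_0=(W^{-1/2},0)$, a unit vector, and put $\mu_j=\langle w_0,H^jw_0\rangle$. We have
$$\mu_{2j}=\langle H^jw_0,H^jw_0\rangle,\qquad\mu_{2j+1}=\Phi(H^jw_0).$$
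Thus $s$ integrations give $\mu_0,\dots,\mu_s$.

*3) Polynomial approximation.* Put $w^*=H^{-1}w_0$ and $M=\langle w_0,w^*\rangle=\Phi(w^*)$. The Cauchy–Schwarz inequality gives
$$W\alpha^2=\langle w,w_0\rangle^2\le M\Phi(w),$$
with equality for multiples of $w^*$. Every control arises from some $v$ in (12), so
$$1+2V=\min_{\alpha=1}\Phi=W/M. \tag{15}$$

Let $T_j$ be the Chebyshev polynomials, and put $\theta_s=1/T_{s+1}(1/\kappa)$. Since $T_j(a)\ge a^j$ for $a\ge1$, we have $\theta_s\le q^{s+1}$. Define the polynomial $\psi_s$ of degree $s$ by
$$1-\lambda\psi_s(\lambda)=\theta_s\,T_{s+1}\!\left(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\right).$$
Then $|1-\lambda\psi_s(\lambda)|\le\theta_s$ on the spectrum of $H$. By the spectral theorem, $M_s=\langle w_0,\psi_s(H)w_0\rangle$ satisfies
$$|M_s-M|\le\theta_sM.$$

*4) Proof of part (a).* Let $s=2j+1$. The vector $w=\psi_j(H)w_0$ costs $2j$ integrations and satisfies $\Phi(w^*-w)\le\theta_j^2M$. Minimising $\Phi(w^*-aw)$ over real $a$ gives
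$$M-M_j^2/\Phi(w)\le\theta_j^2M.$$
The vector $\sqrt W\,w/M_j$ has $\alpha=1$, and one more integration gives its state and control. By (15), their cost satisfies
$$1+2J_{\mathbf P}=\frac{W\Phi(w)}{M_j^2}\le\frac{1+2V}{1-\theta_j^2}.$$
Since $\theta_j^2\le q^{s+1}$, part (a) follows.

*5) Proof of part (b).* Let $w=(1,v)$ now denote the vector just constructed, and solve (14) for it. Put
$$d=Ru+b^Tp,\qquad\gamma=-p,\qquad\rho=Qz+F^Td.$$
Then $(\gamma,\rho)$ is feasible for (D), and (3) gives
$$J_{\mathbf P}-J_{\mathbf D}=\frac12\int_0^1d^T(FQ^{-1}F^T+R^{-1})d\,dt.$$

Let $w^\circ$ be the minimiser in (15). Since $Hw^\circ$ is a multiple of $w_0$, the second component of $H(w-w^\circ)$ is $R^{-1}d$. Therefore
$$\int_0^1d^TR^{-1}d\,dt\le\lambda_+\Phi(w-w^\circ)=2\lambda_+(J_{\mathbf P}-V).$$
So $J_{\mathbf P}-J_{\mathbf D}\le C(J_{\mathbf P}-V)$, and part (b) follows from part (a).

*6) Proof of part (c).* The number $M_s$ is a known linear combination of $\mu_0,\dots,\mu_s$. Define
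$$\chi_l^s=\frac12\left(\frac{(1-\theta_s)W}{M_s}-1\right),\qquad\chi_u^s=\frac12\left(\frac{(1+\theta_s)W}{M_s}-1\right). \tag{16}$$
These numbers enclose $V$, by (15) and the inequality $|M_s-M|\le\theta_sM$. Their difference is
$$\frac{\theta_sW}{M_s}\le\frac{\theta_s}{1-\theta_s}(1+2V)\le Cq^{s+1}.\qquad∎$$

### B. Proof of Theorem 3.3

*1) Proof of part (a).* Given an $s$-method, Section VI constructs two problems on which it can receive identical answers (Lemma 6.1). For small $\epsilon$, their values differ by at least $(c\epsilon^r)^{s+1}$ (Lemma 6.2). The interval returned must contain both values.

*2) Proof of part (b).* The computation of (16) uses at most $3/\epsilon$ samples, and its integrations have $\|\Gamma\|=\|bF\|\le C$.

For fixed $\epsilon$, every map used to compute $M_s$ is bounded independently of the dimensions. For $\tau\le1$, integration errors therefore change $M_s$ by at most $C(r,L,s,\epsilon)\tau$. Also $M_s\ge(1-\theta_s)/\lambda_+\ge c$. So for small $\tau$, each endpoint in (16) moves by at most $q^{s+1}$.

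Widen the computed interval by this amount on each side. The result is an $s$-method whose gap is at most $(C+4)q^{s+1}$. Since $q\le C_0\epsilon^r$, part (b) follows. ∎

## VI. Construction of two indistinguishable problems

Fix an $s$-method. By adding requests if necessary, we may assume that it makes exactly $s$ integrations. Put $K=s+1$, and let $\epsilon\le1/(2K)$.

With $e_1$ the first coordinate vector of $\mathbb R^n$, consider
$$\dot x=0,\qquad\epsilon\dot y=e_1x+(-I+\Delta(t))y+u,\qquad x(0)=1,\quad y(0)=\tfrac12e_1, \tag{17}$$
with $Q=I$, $R=I$ and $\pi=E$. If $\|\Delta\|_r\le\frac12$, then (a)–(d) hold with $L=2$, $F_2=0$ and $Y=Z=I$. Normalising the initial state divides all values by $1+\epsilon/4\le2$. We do this at the end.

### A. Blocks, cells and links

Place $n_b=\lfloor1/(2K\epsilon)\rfloor\ge1/(4K\epsilon)$ consecutive intervals of length $K\epsilon$ in $[\frac12,1]$, and call them *blocks*. Divide each block into $9BK$ open *cells* of length $h=\epsilon/(9B)$. Fix $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and $\int\phi\ge\frac12$.

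In each block we set $v_0=v_K=e_1$ and choose coordinate vectors $v_1,\dots,v_{K-1}$. These differ from $e_1$, from each other, and from those of other blocks. For $1\le l\le K$, *link $l$* of the block is the matrix
$$\delta\,\phi_l(t)\,v_{l-1}v_l^T,$$
where $\phi_l$ is $\phi$ translated and dilated to one cell of the block.

The matrix $\Delta$ will be a signed sum of links in distinct cells. Their supports are disjoint, so the choice $\delta=c_0h^r$, with $c_0=c_0(r)$ small, ensures $\delta\le\frac12$ and $\|\Delta\|_r\le\frac12$.

By Gronwall's inequality, solutions of (5) are uniformly bounded by $\Xi(\|f\|+|z_*|)$, where $\Xi$ depends only on $\epsilon$ and $B$. Put $\nu=\tau/(\Xi n_bK)$. Call a coordinate vector $v$ *quiet* for a solution with fast part $y$ if
$$\|v^Ty\|\le\nu(\|f\|+|z_*|).$$
At most $\Xi^2/\nu^2$ coordinate vectors fail to be quiet for a given solution. We fix in advance
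$$n>1+n_bK+s\,\Xi^2/\nu^2.$$
Then, for any $s$ solutions, there is always an unused coordinate vector that is quiet for all of them.

### B. Answering the requests

A cell is *free* if it contains neither a link nor a sampled point. Starting from $\Delta=0$, we answer as follows.

1. A sample is answered with the current value of $A(t)$.
2. At the $i$-th forward integration, visit the blocks from left to right. At each block, solve the requested equation with the current $A$, and call the result the *provisional solution*. Choose $v_{K-i}$ unused and quiet for this solution and for all trajectories returned earlier. Put link $K-i+1$ in the last free cell of the block. After the final block, return the exact solution for the current $A$.
3. At the $j$-th backward integration, do the same from right to left, choosing $v_j$ and putting link $j$ in the first free cell.
4. The method stops after $i$ forward and $j$ backward integrations, with $i+j=K-1$. Only link $j+1$ is then missing. Put it in any free cell, either with sign $+$ in every block or with sign $-$ in every block, using the same cells in both cases. This defines $\Delta_+$ and $\Delta_-$.

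If a block has no free cell when one is needed, it is abandoned and receives no further links or vectors. The other blocks are *complete*.

An abandoned block contains more than $8BK$ samples. So at most $1/(8K\epsilon)$ blocks are abandoned, and at least $1/(8K\epsilon)$ are complete.

Within a block, the free cells always lie to the right of the links placed by rule 3 and to the left of those placed by rule 2. Hence the links $1,\dots,K$ of a complete block occur in increasing order of time.

**Lemma 6.1.** *Every answer is permitted for both $\Delta_+$ and $\Delta_-$.*

*Proof.* The samples remain exact, because later links avoid the sampled points.

Consider the $i$-th forward integration, preceded by $j$ backward ones. Let $y$ be the fast part of its answer. A link placed after this answer has an index $l$ with $j<l\le K-i$. When the answer is substituted into the final equation, this link leaves the defect
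$$\pm\delta\,\phi_l\,v_{l-1}(v_l^Ty).$$

If $l<K-i$, then $v_l$ was chosen after the answer, so it is quiet for $y$.

If $l=K-i$, the cell of link $l$ lies to the left of that of link $l+1$. Up to the latter cell, $y$ equals the provisional solution of this block, since the remaining changes made during this request act at later times. The vector $v_l$ is quiet for that solution.

In both cases, the defect has norm at most $\nu(\|f\|+|z_*|)$. There are at most $n_bK$ links, so the uniform error of the answer is at most
$$\Xi n_bK\nu(\|f\|+|z_*|)=\tau(\|f\|+|z_*|).$$

Now consider the $j$-th backward integration, preceded by $i$ forward ones, and let $p$ be the fast part of its answer. The defects are $\pm\delta\phi_lv_l(v_{l-1}^Tp)$ with $j<l\le K-i$. If $l>j+1$, then $v_{l-1}$ was chosen after the answer. If $l=j+1$, the link lies to the right of link $j$, where $p$ equals the provisional solution. The same estimate follows. ∎

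### C. Separation of the values

**Lemma 6.2.** *For $\epsilon\le\epsilon_s(r,B)$, the normalised values for $\Delta_+$ and $\Delta_-$ differ by at least $(c\epsilon^r)^K$, where $c=c(r,B)>0$.*

*Proof.* The optimal control of (17) is $u=-p$, where
$$\epsilon\dot y=-y-p+e_1+\Delta y,\qquad-\epsilon\dot p=y-p+\Delta^Tp,\qquad p(1)=y(1).$$
For $\Delta=0$, the solution $\omega=(y,p)$ is the constant $\bar\omega=(\frac12e_1,\frac12e_1)$.

Let $\mathcal G$ map $(f_1,f_2)$ to the solution $(y,p)$ of
$$\epsilon\dot y=-y-p+f_1,\qquad-\epsilon\dot p=y-p+f_2,\qquad y(0)=0,\quad p(1)=y(1).$$
For two such solutions, integrating $\epsilon\frac d{dt}\tilde p^Ty$ gives, with $L^2$ inner products,
$$\epsilon\tilde y(1)^Ty(1)+\langle y,\tilde y\rangle+\langle p,\tilde p\rangle=\langle f_1,\tilde p\rangle-\langle\tilde f_2,y\rangle.$$
Taking equal solutions proves uniqueness, hence existence, and $\|\mathcal G\|\le1$. The left side is symmetric, so the map $f_2\mapsto p$ is the adjoint of the map $f_1\mapsto y$. The operator $\mathcal G$ acts on each coordinate separately and in the same way.

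*Expansion of the value.* Put $\mathcal D(y,p)=(\Delta y,\Delta^Tp)$. Then $\|\mathcal D\|\le\delta$ and $\omega=\bar\omega+\mathcal G\mathcal D\omega$.

Let $(z,\lambda)$ and $(\bar z,\bar\lambda)$ be the full optimal states and co-states for $\Delta$ and for $0$. The optimality equations give
$$\frac d{dt}(\bar\lambda^TEz-\lambda^TE\bar z)=\tfrac12e_1^T(\Delta y+\Delta^Tp).$$
The expression being differentiated vanishes at $t=1$. At $t=0$ it equals $2V_0-2V_\Delta$, because $2V_\Delta=z_0^TE\lambda(0)$. Consequently,
$$V_\Delta-V_0=\frac12\langle\bar\omega,\mathcal D\omega\rangle=\frac12\sum_{l\ge1}\left\langle\bar\omega,\mathcal D(\mathcal G\mathcal D)^{l-1}\bar\omega\right\rangle. \tag{18}$$
Including the factor $\frac12$, the $l$-th term has modulus at most $\delta^l/4$.

Regard the coordinate vectors as vertices and the links as edges. A complete block is a cycle of length $K$ through $e_1$. An abandoned block gives at most two paths attached to $e_1$. When $\mathcal D$ is expanded into links, the $l$-th term of (18) becomes a sum over closed walks of length $l$ from $e_1$.

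A walk contributes differently for $\Delta_+$ and $\Delta_-$ only if it uses some link from rule 4 an odd number of times. The edges used an odd number of times have even degree at every vertex. Such a walk therefore uses every edge of the corresponding cycle.

It follows that the terms with $l<K$ agree. For $l=K$, only the two traversals of each cycle differ, and they contribute equally by the adjoint relation above. Let $G(t,t')$ be the scalar kernel of $f_1\mapsto y$. Then
$$\left|V_{\Delta_+}-V_{\Delta_-}-\frac{\delta^K}{2}\sum_{\text{complete blocks}}\Omega\right|\le\delta^{K+1}, \tag{19}$$
where, for each complete block,
$$\Omega=\int\prod_{l=1}^K\phi_l(t_l)\prod_{l=1}^{K-1}G(t_l,t_{l+1})\,dt_1\cdots dt_K.$$
On the support of the integrand, $\frac12\le t_1<\dots<t_K\le t_1+K\epsilon$.

*The kernel.* For $f_2=0$ we have $y=p-\epsilon\dot p$, where
$$-\epsilon^2\ddot p+2p=f_1,\qquad p(0)=\epsilon\dot p(0),\qquad\dot p(1)=0.$$
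Put $a=\sqrt2/\epsilon$. The homogeneous solutions that meet the left and right conditions are $\cosh at+2^{-1/2}\sinh at$ and $\cosh a(1-t)$, respectively. They give
$$G(t,t')=-\frac{\sinh(at)\cosh(a(1-t'))}{\epsilon\,(2\sinh a+\sqrt2\cosh a)},\qquad t<t'.$$
For $t\ge\epsilon$ we have $\sinh(at)\ge0.4\,e^{at}$, and the denominator is at most $2\epsilon e^a$. Hence
$$-G(t,t')\ge\frac1{10\epsilon}e^{-a(t'-t)},\qquad\epsilon\le t<t'.$$

Every $\Omega$ therefore has sign $(-1)^{K-1}$, and
$$|\Omega|\ge(h/2)^K(10\epsilon)^{1-K}e^{-\sqrt2K}=10\,\epsilon\,c_1^K,\qquad c_1=\frac{e^{-\sqrt2}}{180B}.$$
There are at least $1/(8K\epsilon)$ complete blocks. Once $\epsilon$ is so small that $\delta\le c_1^K/(4K)$, inequality (19) gives
$$|V_{\Delta_+}-V_{\Delta_-}|\ge\delta^K\left(\frac{c_1^K}{2K}-\delta\right)\ge\frac{(c_1\delta)^K}{4K}.$$
After normalisation, the difference is at least $(c_1\delta/8)^K$. Since $\delta=c_0(\epsilon/(9B))^r$, the lemma follows. ∎

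## VII. Examples

### A. Example 1

This example shows that raising the order of the expansion cannot replace further integrations. Take $m=n=k=1$, $Q=I$, $R=1$, $\pi=E$ and
$$\dot x=0,\qquad\epsilon\dot y=-y+u+\frac{x}{1+t},\qquad x(0)=1,\quad y(0)=0.$$
The assumptions of [6] hold, and the optimal control satisfies $\epsilon^2\ddot u-2u=(1+t)^{-1}$.

The layer terms of its expansion solve the homogeneous equation. With $j=\lfloor N/2\rfloor+1$, the truncated control $u^N$ therefore satisfies
$$\epsilon^2\ddot u^N-2u^N=\frac1{1+t}-\frac{(2j)!\,(\epsilon^2/2)^j}{(1+t)^{2j+1}}.$$
Testing against a fixed nonnegative bump function shows that $\|u^N\|\to\infty$ as $N\to\infty$.

The upper bound of [6] is at least $\frac12\|u^N\|^2$, so it diverges for every fixed $\epsilon>0$. In contrast, the bounds (16) converge geometrically in $s$, uniformly for $\epsilon\in(0,1]$.

### B. Example 2

We write out (16) for two integrations. Suppose that $Q\succeq q_0I$ with $q_0>0$, and that $\sup_t\|\mathcal R\|\le\kappa q_0$ with $0<\kappa<1$. By (13), this value of $\kappa$ may be used directly, so none of the unspecified constants is needed.

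Integrate the system with the feedback $u=-R^{-1}b^TXz$, and let $J_0$ be its cost. Then solve (14). The two moments are
$$\mu_1=\frac{1+2J_0}{W},\qquad\mu_2=\mu_1^2+\frac1W\int_0^1|u+R^{-1}b^Tp|_R^2\,dt.$$
With $d=1-\kappa^2$, the quantity $1+2V$ lies between the two numbers
$$\frac{W\,(4-3\kappa^2\pm\kappa^3)}{d\,(12-3\kappa^2-12d\mu_1+4d^2\mu_2)}.$$
For smooth data and an expansion of order $N$, we may take $\kappa=O(\epsilon^{N+1})$. The gap is then $O(\epsilon^{3N+3})$. In particular, the leading term of the Riccati expansion alone gives a gap of order $\epsilon^3$.

## VIII. Conclusion

Under assumptions (a)–(d), a slow–fast expansion and $s$ integrations enclose the value of a linear-quadratic SPOC problem in an interval of length at most $(C\epsilon^r)^{s+1}$. The interval also shrinks geometrically with $s$ at every $\epsilon\in(0,1]$, at a rate that does not depend on the dimensions. For the deterministic methods of Section III, and in the worst case over all dimensions, the exponent $r(s+1)$ cannot be increased. In that sense $3N+3$ is the exact order attainable with two integrations and coefficients of regularity $N+1$.
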